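# Nearly Lossless Derandomization of Steiner Tree Sampling Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Many network design algorithms sample terminals independently, connect the sample to a root by a Steiner tree, and augment the tree to a feasible solution. Suppose that the augmentation cost depends only on the sample and that its expectation is efficiently computable for all sampling probabilities. For every fixed ε > 0, we find deterministically, in polynomial time, a sample and a tree of total cost at most ln 4 + ε times the expected optimal Steiner tree cost, plus the expected augmentation cost. For Steiner tree subproblems this strengthens the general theorem of van Zuylen (Algorithmica 60:110–151, 2011), which needs an affine upper bound on the subproblem and can lose a constant factor. As an application we obtain a deterministic 3.21-approximation for the 2-stage rooted stochastic Steiner tree problem with independent decisions. The previous guarantees were 8 deterministically and 3.39 with randomization.

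**Keywords** Approximation algorithms · Derandomization · Steiner trees · Limited independence

## 1 Introduction

A Sample-Augment algorithm [12] builds a network for a random part of the demand and then attaches the rest. In single source rent-or-buy, for instance, it buys a Steiner tree on the source and a sample of the sinks, and every other sink rents a path to the sample. The usual analysis bounds the expected cost of an *optimal* tree on the sample and the expected augmentation cost. The first quantity is then multiplied by the Steiner tree approximation ratio.

The second quantity is usually easy to compute. The first is not, so the method of conditional expectations does not apply directly. We show that it need not be computed. One can construct polynomially many samples on which the hypergraphic Steiner tree relaxation, with a few extra terminals, is on average almost as cheap as the optimal tree on a truly random sample.

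### 1.1 Related Work

The closest work is that of van Zuylen [20], which extends [21]. Her Theorem 1 makes the same assumption on the augmentation cost as we do. It also requires computable solutions to a relaxation of the subproblem of the form $b+\sum_{j\in D}r(j)$, where $D$ is the sample. Its guarantee is in terms of these solutions, which must be found for each problem and may cost a constant factor more than the optimal trees. Gupta, Srinivasan and Tardos [14] had earlier used limited independence for single source rent-or-buy.

Byrka et al. [5] gave a (ln 4 + ε)-approximation for Steiner tree. Goemans et al. [10] obtained this ratio deterministically and relative to the hypergraphic relaxation. A recent preprint [15] improves ln 4 by $3\cdot10^{-6}$ relative to the integer optimum. We need a guarantee relative to the relaxation, so we do not inherit that improvement.

### 1.2 Our Results

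For Steiner tree subproblems, Theorem 1 below keeps only van Zuylen's assumption on the augmentation cost. Table 1 lists three consequences, together with the best published guarantees known to us. The first row also uses a new analysis of the sampling algorithm.

**Table 1** Approximation guarantees

| Problem | Randomized | Previous deterministic | Here (deterministic) |
|---|---|---|---|
| 2-stage rooted Steiner tree, independent decisions | 3.39 [5, 13] | 8 [20] | 3.21 |
| Single source rent-or-buy | 2.80 [5, 9] | 3.28 [9, 21] | 2.80 |
| Virtual private network design, unit senders and receivers | 2.80 [11] | 8.02 [20] | 3.65 |

The theorem does not cover tour subproblems or multi-stage sampling. The exponent of its running time grows very rapidly with 1/ε.

The proof first reduces Steiner tree on a random terminal set to matching in a hypergraph with edges of bounded size. It then shows that a small sample space nearly preserves the fractional matching value.

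Several ingredients come from earlier work:

- The sample space is kept small by the method of Koller and Megiddo [17], with an objective function as in [4].
- Hashing into independent blocks and replacing one block at a time is as in Meka and Zuckerman [19].
- Section 4.2 adapts to hypergraphs with random vertices the strategy of Behnezhad, Derakhshan and Hajiaghayi [2] for graphs with random edges. That strategy separates frequently and rarely used edges, handles the former by a local algorithm, and rescales the latter. Local algorithms for packing programs appear in [18].
- Section 4.1 uses the shifting technique [16].

Section 2 proves the theorem from five lemmas. Section 3 contains the applications, and Sect. 4 the two longer proofs.

## 2 General Framework

We work in a complete graph on $V$ whose rational costs $c\ge0$ satisfy the triangle inequality. Let $\ell(v,Z)$ be the distance from $v$ to $Z$, and let $\mathrm{St}(Z)$ be the minimum cost of a tree containing $Z$.

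The elements to be sampled are $\mathcal D=\{1,\dots,n\}\subseteq V$. Under $\mathbb E_p$, the sample $\mathbb D$ contains each $j$ independently with probability $p_j$. We write $p^S=\prod_{j\in S}p_j$ and $x_+=\max\{x,0\}$.

**Theorem 1** *Fix ε > 0. Suppose that $C_{aug}(D)$ depends only on $D\subseteq\mathcal D$, and that $\mathbb E_q[C_{aug}(\mathbb D)]$ is computable in polynomial time for every rational $q\in[0,1]^n$. Given rational $p$ and roots $r_1,\dots,r_h$, a deterministic polynomial-time algorithm finds $D\subseteq\mathcal D$ and trees $H_i$ containing $D\cup\{r_i\}$ such that*
$$\sum_i c(H_i)+C_{aug}(D)\le(\ln4+\varepsilon)\sum_i\mathbb E_p[\mathrm{St}(\mathbb D\cup\{r_i\})]+\mathbb E_p[C_{aug}(\mathbb D)].$$

The expected distance from a vertex to an independent sample can be computed by sorting the elements by distance. This verifies the hypothesis in all our applications.

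For a terminal set $Z$, let $\mathrm{LP}(Z)$ be the minimum of $\sum_{\emptyset\ne C\subseteq Z}\mathrm{St}(C)y_C$ over $y\ge0$ subject to
$$\sum_C(|\pi(C)|-1)\,y_C\ge|\pi|-1\qquad\text{for every partition }\pi\text{ of }Z,$$
where $\pi(C)$ is the set of classes meeting $C$.

This is the partition form of the hypergraphic relaxation. Splitting a tree into full components does not decrease any left-hand side, and the standard forms of the relaxation have equal values [7]. By [10], for fixed ε a tree containing $Z$ of cost at most $(\ln4+\varepsilon)\mathrm{LP}(Z)$ can be found in deterministic polynomial time.

### 2.1 The Sample Space

An *$(m,K)$-distribution* first draws a coloring $\chi:\mathcal D\to\{1,\dots,m\}$ under which any two elements have the same color with probability at most $1/m$. Given $\chi$, it samples the color classes independently of each other. Within a class it is $K$-wise independent: each set $S$ of at most $K$ elements is contained in the sample with probability $p^S$.

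**Lemma 2** *Under the hypothesis of Theorem 1, for fixed $m,K$ one can list in polynomial time an $(m,K)$-distribution $\mu$ with $\mathbb E_\mu[C_{aug}]\le\mathbb E_p[C_{aug}]$.*

*Proof* Take $\chi$ from a universal hash family of polynomial size [6]. For each $\chi$, process the classes in turn, one element at a time. Unprocessed elements remain fully independent.

To process an element, extend the distribution of its class by an independent coin. This at most doubles the support. Now treat the probabilities on this support as variables, and minimize the overall expectation of $C_{aug}$ subject to $\mathbb P[S\subseteq\mathbb D]=p^S$ for all sets $S$ of at most $K$ processed elements of the class. Each objective coefficient requires polynomially many evaluations of the assumed kind.

The current distribution is feasible, so an optimal vertex does not increase the expectation. A vertex has at most $(n+1)^K$ nonzero entries. Their encoding length is polynomial and does not accumulate, because the matrix is 0–1 and the right-hand sides are the numbers $p^S$. □

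### 2.2 From Steiner Trees to Matchings

Fix a root $r$, assume $\varepsilon\le1$ is rational, and put $F=\mathbb E_p[\mathrm{St}(\mathbb D\cup\{r\})]$. Let $\delta_j=\mathbb E_p[\ell(j,(\mathbb D\setminus\{j\})\cup\{r\})]$. Charging each sampled element to its parent edge in a minimum spanning tree on $\mathbb D\cup\{r\}$ gives
$$\sum_jp_j\delta_j\le2F.\tag{1}$$

For a set $B\ni r$, called the *backbone*, let $T$ be the edge set of a minimum spanning tree on $B$. We regard both edges of $T$ and vertices of $\mathcal D$ as elements, with weights $w(e)=c_e$ and $w(j)=\ell(j,B)$. Put $W=w(T)+\sum_jp_jw(j)$.

**Lemma 3** *In deterministic polynomial time one can find $B\ni r$ with $\mathbb E_p[\mathrm{St}(\mathbb D\cup B)]\le(1+4\varepsilon)F$ and $W\le14F/\varepsilon$.*

*Proof* Let $B$ consist of $r$ and an independent sample with probabilities $\varepsilon p$. By (1), applied to $p$ and to $\varepsilon p$, each of the two terms of
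$$\sum_{j\in B\cap\mathcal D}\delta_j+\varepsilon^2\sum_jp_j\ell(j,B)$$
has expectation at most $2\varepsilon F$. The method of conditional expectations finds $B$ for which their sum is at most $4\varepsilon F$.

Attaching each vertex of $B$ to $\mathbb D\cup\{r\}$ proves the first bound. Hence $w(T)\le2\,\mathrm{St}(B)\le10F$, and $W\le10F+4F/\varepsilon$. □

Let $\prec$ be a linear order of $T$. A *patch* for $S\subseteq T\cup\mathcal D$ is an edge set $P$ such that

- $P$ connects each vertex in $S$ to $B$, and
- for each edge $e\in S$, the set $P\cup\{f\in T:f\prec e\}$ connects the ends of $e$.

Let $\kappa(S)$ be the minimum cost of a patch for $S$. For a single element, $\kappa(\{v\})\le w(v)$. The order prevents patches from relying on each other cyclically, even when they are combined fractionally.

**Lemma 4** *Suppose that $x\ge0$ is indexed by subsets of $T\cup D$ and that $\sum_{S\ni v}x_S\ge1$ for all $v\in T\cup D$. Then $\mathrm{LP}(D\cup B)\le\sum_S\kappa(S)x_S$.*

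*Proof* Let $Z=D\cup B$. For each $S$ and each component of its cheapest patch, add $x_S$ to $y_C$, where $C$ is the set of terminals in that component. The cost of $y$ is at most $\sum\kappa(S)x_S$.

Extend $T$ to a spanning tree of $Z$ by joining each $j\in D\setminus B$ to a nearest vertex of $B$. Identify this edge with $j$, and order the new edges after those of $T$. Let $E_i$ consist of the first $i$ edges.

Given $\pi$, let rk be the graphic rank function on $Z$ after contracting the classes of $\pi$. Let $I$ be the set of edges at which $\mathrm{rk}(E_i)$ increases, so that $|I|=|\pi|-1$.

Let $\hat P$ be the set of terminal pairs connected by the patch for $S$. By submodularity, $\mathrm{rk}(\hat P\cup E_i)-\mathrm{rk}(E_i)$ is nonincreasing in $i$. It drops by one at each edge of $S\cap I$, because that edge is spanned by $\hat P$ and earlier edges. It starts at $\mathrm{rk}(\hat P)$ and stays nonnegative. Summing over the components of the patch, we therefore have
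$$\sum_C(|\pi(C)|-1)\ge\mathrm{rk}(\hat P)\ge|S\cap I|.$$
Multiplying by $x_S$ and summing over $S$ gives the constraint for $\pi$. □

The next two lemmas are proved in Sect. 4. The first says that patches for small sets suffice.

**Lemma 5** *Let $\Gamma>1$ and let $k\ge2$ be even. There are an order $\prec$ and a partition of the positive-weight elements of $T\cup\mathcal D$ into bands, with weight ratio at most $2\Gamma$ within each band, such that the following holds. For each $D$, the positive-weight elements of $T\cup D$ have a partition $\mathcal S(D)$ into sets of size at most $k$, each inside one band, and*
$$\mathbb E_p\Big[\sum_{S\in\mathcal S(\mathbb D)}\kappa(S)\Big]\le\Big(1+\frac3{\ln\Gamma}\Big)\mathbb E_p[\mathrm{St}(\mathbb D\cup B)]+\frac{4\Gamma}kW.$$

A *$k$-matching instance* consists of a set $X$ of permanent elements, a disjoint set $J\subseteq\mathcal D$ of random elements, and profits $a(S)\in[0,1]$ for the nonempty subsets of $X\cup J$ of size at most $k$. Its *size* is $N=|X|+\sum_{j\in J}p_j$.

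Let $\nu(D)$ be the maximum of $\sum a(S)x_S$ over $x\ge0$ that is supported on subsets of $X\cup(D\cap J)$ and has *load* $\sum_{S\ni v}x_S\le1$ at every element $v$.

**Lemma 6** *For all $k$ and $\eta>0$ there are $m$ and $K$ such that $\mathbb E_\mu[\nu]\ge\mathbb E_p[\nu]-\eta N$ for every $k$-matching instance, every $p$, and every $(m,K)$-distribution $\mu$ for $p$.*

*Proof of Theorem 1* Choose constants $\Gamma\ge e^{3/\varepsilon}$, an even $k\ge4\Gamma/\varepsilon^2$, and $\eta=\varepsilon^2/(2k\Gamma)$. Take $m,K$ from Lemma 6. The algorithm is as follows.

1. Compute $\mu$ by Lemma 2, and a backbone $B_i$ for each root by Lemma 3.
2. For every $D$ in the support of $\mu$ and every $i$, compute $H_i$ by running the algorithm of [10] on $D\cup B_i$.
3. Return the outcome minimizing $\sum_ic(H_i)+C_{aug}(D)$.

Fix one root and apply Lemma 5. Give each set $S$ of at most $k$ elements of one band the profit $(w(S)-\kappa(S))_+$. Let $\nu(D)$ be the maximum profit of a fractional matching on $T\cup D$.

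Take an optimal matching that uses only sets of positive profit, and complete it to a cover by singletons. Lemma 4 gives
$$\mathrm{LP}(D\cup B)\le w(T\cup D)-\nu(D).$$
The partition $\mathcal S(D)$ is a matching, so the right-hand side is at most $\sum_{S\in\mathcal S(D)}\kappa(S)$.

Now apply Lemma 6 to each band, with the edges as permanent elements and the profits divided by $k$ times the largest weight in the band. Summing over bands gives $\mathbb E_\mu[\nu]\ge\mathbb E_p[\nu]-2k\Gamma\eta W$. The weight $w(T\cup\mathbb D)$ has mean $W$ under both distributions. Hence
$$\mathbb E_\mu[\mathrm{LP}(\mathbb D\cup B)]\le(1+\varepsilon)(1+4\varepsilon)F+2\varepsilon^2W=(1+O(\varepsilon))F.$$

The outcome returned costs at most the average under $\mu$. Summing over the roots, using Lemma 2 and rescaling ε proves the theorem. □

## 3 Derandomization of Sample-Augment Algorithms

Throughout this section $\rho=\ln4+\varepsilon$, with ε small enough that $\rho<1.387$.

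### 3.1 Single Source Rent-or-Buy

Each sink $j\in\mathcal D$ needs a path to a source $s$. An edge $e$ can be bought for all sinks at cost $Mc_e$, where $M>1$, or rented by one sink at cost $c_e$. Let $B^*$ and $R^*$ be the buying and renting costs of an optimal solution.

**Theorem 7** *Single source rent-or-buy has a deterministic 2.80-approximation algorithm.*

*Proof* We buy a tree containing $D\cup\{s\}$ and rent paths of total cost $C_{aug}(D)=\sum_j\ell(j,D\cup\{s\})$. For $p_j=a/M$, Eisenbrand et al. [9] (see [20, Lemma 5]) prove that
$$\mathbb E_p[C_{aug}]\le0.807B^*/a+2R^*.$$
The optimal bought edges and the edges rented by sampled sinks connect the sample to $s$. Thus $M\,\mathbb E_p[\mathrm{St}(\mathbb D\cup\{s\})]\le B^*+aR^*$.

Theorem 1, with edge costs $Mc$, gives cost at most $(\rho+0.807/a)B^*+(2+\rho a)R^*$. For $a=0.573$ both coefficients are below 2.80. □

### 3.2 2-Stage Stochastic Steiner Tree with Independent Decisions

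A *scenario* contains each terminal $j\in\mathcal D$ independently with a given probability $q_j$, and its terminals must be connected to a root $s$. An edge costs $c_e$ before the scenario is revealed and $\sigma c_e$ afterwards, where $\sigma>1$. Write $OPT=B^*+R^*$, where $B^*$ is the first-stage cost of an optimal solution and $R^*$ is its expected second-stage cost.

Let $\mathbb D_t$ be the union of $t$ independent scenarios, and put
$$h(t)=\sum_jq_j\,\mathbb E[\ell(j,\mathbb D_t\cup\{s\})].$$
As in [13], combining the optimal solutions for the $t$ scenarios gives
$$\mathbb E[\mathrm{St}(\mathbb D_t\cup\{s\})]\le B^*+tR^*/\sigma.\tag{2}$$
We bound $h(t)$ by using both neighbors on a tour, an idea present in [3, 9], and by applying (2) at all larger sample sizes.

**Lemma 8** *For every integer $t\ge2$, we have $h(t)\le\dfrac{3B^*}{2t}+\dfrac{2R^*}{\sigma}$.*

*Proof* Keep a separate copy of a terminal for each of the $t$ scenarios containing it. Doubling an optimal tree gives a tour on $s$ and these copies of length at most $2\,\mathrm{St}(\mathbb D_t\cup\{s\})$.

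Consider a copy of $j$ and a radius $x<\ell(j,\{s\})$. If $L$ other copies lie within distance $x$, then at least $(2-L)_+$ of its two tour edges are longer than $x$. Given that this copy exists, $L$ is stochastically dominated by the number $L'$ of copies that $t$ fresh scenarios place in the same ball.

Let $u=u_j(x)=\prod(1-q_i)$, the product being over the terminals in the ball. Then $\mathbb P[L'=0]=u^t$ and $\mathbb P[L'=1]\ge tu^t\sum q_i\ge tu^t(1-u)$. So
$$\mathbb E(2-L')_+\ge(t+2)u^t-tu^{t+1}.$$
Moreover $h(t)=\sum_jq_j\int_0^{\ell(j,\{s\})}u_j(x)^t\,dx$. Integrate over $x$ and sum over all copies. Each tour edge is counted at most twice, so (2) and division by $t$ give
$$(t+2)h(t)-t\,h(t+1)\le4B^*/t+4R^*/\sigma.$$

For $t\ge2$ the claimed bound satisfies the reverse inequality, since $\frac32\big(\frac2t+\frac1{t+1}\big)\ge\frac4t$. The difference $g(t)$ between $h(t)$ and that bound therefore satisfies $g(t)\le\frac t{t+2}g(t+1)$. As $g$ is bounded above and $\prod_{i\ge t}\frac i{i+2}=0$, we obtain $g(t)\le0$. □

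**Theorem 9** *The 2-stage rooted stochastic Steiner tree problem with independent decisions has a deterministic 3.21-approximation algorithm.*

*Proof* If $\sigma<30/13$, buy nothing in the first stage and a $\rho$-approximate tree in the second. By (2) with $t=1$, this costs at most $\rho\sigma\,OPT\le3.21\,OPT$.

Otherwise, buy a tree containing $D\cup\{s\}$ in the first stage, and later connect each active terminal to $D\cup\{s\}$ by a shortest path. The expected second-stage cost is at most $C_{aug}(D)=\sigma\sum_jq_j\ell(j,D\cup\{s\})$. For $t\ge2$ and $p_j=1-(1-q_j)^t$, Theorem 1, (2) and Lemma 8 bound the tree cost plus $C_{aug}(D)$ by
$$\Big(\rho+\frac{3\sigma}{2t}\Big)B^*+\Big(2+\frac{\rho t}\sigma\Big)R^*.$$
To keep the encoding length polynomial when $t$ is large, round each $p_j$ up by a factor of at most $1+\varepsilon$, without exceeding 1. This does not increase the expected augmentation cost. By (1) it increases the expected tree cost by a factor of at most $1+2\varepsilon$, which we absorb into $\rho$.

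Put $x=13\sigma/15\ge2$ and $i=\lfloor x\rfloor$. Run the algorithm for $t=i$ and $t=i+1$, and keep the better result. For the analysis, choose $t$ at random from these two values, with mean $x$. Then
$$x\,\mathbb E[1/t]=\frac{x(2i+1-x)}{i(i+1)}\le\frac{(i+1/2)^2}{i(i+1)}\le\frac{25}{24}.$$
The expected coefficient of $B^*$ is at most $\rho+\frac{15}{13}\cdot\frac32\cdot\frac{25}{24}<3.19$. That of $R^*$ is $2+13\rho/15<3.21$. □

### 3.3 Virtual Private Network Design

We are given senders $\mathcal I$ and receivers $\mathcal J$, each with unit traffic bound. By symmetry let $x=|\mathcal J|/|\mathcal I|\ge1$. We must fix a path for every sender–receiver pair, and install capacity of minimum cost that supports every traffic pattern within the bounds.

We use three facts from [8], in the form given in [20, Sect. 3.5 and Lemma 18].

- There is a deterministic $(1+x)$-approximation.
- A nonempty $D\subseteq\mathcal J$ and trees $H_i$ containing $D\cup\{i\}$, for $i\in\mathcal I$, give a solution of cost $\sum_ic(H_i)+C_{aug}(D)$, where $C_{aug}(D)=\sum_{j\in\mathcal J}\ell(j,D)$.
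- For $p_j=1/|\mathcal I|$, conditioned on $\mathbb D\ne\emptyset$, the expectations of $\sum_i\mathrm{St}(\mathbb D\cup\{i\})$ and $C_{aug}(\mathbb D)$ are at most $OPT/(1-e^{-x})$ and $2\,OPT/(1-e^{-x})$, respectively.

**Theorem 10** *Virtual private network design with unit senders and receivers has a deterministic 3.65-approximation algorithm.*

*Proof* For $x\le2.65$ use the first fact. Otherwise, as in [20], condition on the smallest sampled index. This writes the conditional distribution as a mixture of at most $|\mathcal J|$ product distributions, each with one probability equal to 1. Apply Theorem 1 to each of them, with the senders as roots. Its algorithm preserves marginals, so the returned samples are nonempty. The best result costs at most $(\rho+2)OPT/(1-e^{-2.65})\le3.65\,OPT$. □

## 4 Proofs of Lemmas 5 and 6

### 4.1 Cutting a Steiner Tree into Patches

*Proof of Lemma 5* View every edge as a segment whose length is its cost. The *height* of a point is its distance to $B$. We may build patches from parts of edges, since a part that does not traverse its whole edge can be discarded.

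*Bands.* For each $D$, fix an optimal tree $T^*$ on $D\cup B$, and let $M(t)$ be the number of its points of height $t$. Height is piecewise linear with slopes $\pm1$ along edges, so $\int_0^\infty M(t)\,dt=c(T^*)$.

Put $t_i=\Gamma^{i+U}$ for $i\in\mathbb Z$. If $U$ is uniform in $[0,1)$, then $\sum_it_iM(t_i)$ has mean $c(T^*)/\ln\Gamma$. We can therefore fix $U$, independently of $D$, so that no vertex has height $t_i$ for any $i$ and
$$\mathbb E_p\Big[\sum_it_iM(t_i)\Big]\le\frac{\mathbb E_p[\mathrm{St}(\mathbb D\cup B)]}{\ln\Gamma}.\tag{3}$$

Band $i$ consists of the vertices of weight in $(t_{i-1},t_i]$ and the edges of weight in $(2t_{i-1},2t_i]$. Root $T$ at $r$. The order $\prec$ lists the zero-weight edges first, and then the others by increasing band and, within a band, by increasing depth.

An *$i$-cluster* is a component of the forest on $B$ formed by the edges of $T$ of length at most $2t_i$. Since $T$ is a minimum spanning tree, different $i$-clusters are more than $2t_i$ apart. Their closed $t_i$-neighborhoods are thus disjoint, which gives the following property.

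(∗) *A connected set of points of height at most $t_i$ meets the $t_i$-neighborhood of only one $i$-cluster.*

*The graph of a band.* Fix $D$ and $i$. Take the portion of $T^*$ with heights in $[t_{i-1},t_i]$. Add a shortest path to $B$ from each of its points of height $t_{i-1}$. Include all of $B$, and contract each $(i-1)$-cluster. Call the result $G_i$.

Mark in $G_i$ each vertex of $D$ in band $i$. For each edge of $T$ in band $i$, mark the $(i-1)$-cluster containing its lower end. No node is marked twice.

Let $T^*_i$ be the portion of $T^*$ of height at most $t_i$. Two marked nodes or clusters that meet the same component of $T^*_i$ are connected in $G_i$. Indeed, by (∗), each maximal subpath of height at most $t_{i-1}$ can be replaced by a passage through one contracted cluster.

Every component of $T^*_i$ that misses $r$ contains a point of height $t_i$. Hence at most $M(t_i)$ components of $G_i$ contain a mark but not $r$.

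*Pieces.* Take a rooted spanning tree of each component of $G_i$ containing a mark, rooted at the cluster of $r$ if it is present. As long as possible, choose a lowest node whose subtree has at least $k/2$ unassigned marks. Collect its own unassigned mark, if any, and its child subtrees, until between $k/2$ and $k$ marks are collected. Assign these marks to a new piece, and remove the edges of that piece.

This yields edge-disjoint connected pieces. Each tree also leaves one final piece, which contains its root and has fewer than $k/2$ marks.

Let $Q$ be a piece, and let $S$ be the set of elements whose marks are assigned to it. We claim that
$$\kappa(S)\le c(Q)+2t_i,$$
and that $\kappa(S)\le c(Q)$ if $Q$ contains the cluster of $r$.

By (∗), all clusters in $Q$ lie in one $i$-cluster. Let $b$ be its top vertex in $T$. For an edge $e\in S$, the path in $T$ from the upper end of $e$ to $b$ uses only edges preceding $e$. All contracted edges also precede $e$. There are three cases.

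- If $Q$ contains the cluster of $r$, then $b=r$, and $Q$ together with contracted edges joins the lower end of each $e\in S$ to $b$.
- Otherwise, if $S$ contains an edge, add its first edge $f$ to $Q$. Every other edge $e\in S$ has its lower end joined to that of $f$ by $Q$ and contracted edges, and from there to $b$ by edges preceding $e$.
- Otherwise, join one vertex of $S$ directly to $B$.

In each case the resulting piece meets $B$. Every vertex of $S$ therefore reaches $B$ before it needs a contracted edge. This proves the claim.

Let $\mathcal S(D)$ consist of the nonempty sets $S$ from all bands. For a piece with at least $k/2$ marks, $2t_i\le4\Gamma w(S)/k$. At most $M(t_i)$ other pieces of band $i$ pay the extra $2t_i$. The paths added in forming the graphs $G_i$ cost at most $\sum_it_iM(t_i)$. Altogether,
$$\sum_{S\in\mathcal S(D)}\kappa(S)\le c(T^*)+3\sum_it_iM(t_i)+\frac{4\Gamma}kw(T\cup D).$$
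Taking expectations and using (3) completes the proof. □

### 4.2 Fractional Matchings under Limited Independence

We first reduce Lemma 6 to the following special case.

**Lemma 11** *For all $k$ and $\eta>0$ there is $K$ with the following property. If each set of positive profit in a $k$-matching instance contains at most one random element, then $\mathbb E_\mu[\nu]\ge\mathbb E_p[\nu]-\eta N$ for every $K$-wise independent $\mu$ with marginals $p$.*

*Proof of Lemma 6* Take $m\ge2k^2/\eta$. For a coloring $\chi$, set $a(S)=0$ whenever two random elements of $S$ have the same color. A fractional matching has total value $\sum_Sx_S$ at most the number of present elements. On average over $\chi$, the change therefore reduces $\mathbb E_p[\nu]$ by at most $k^2N/m\le\eta N/2$.

Fix $\chi$, and replace the independent distribution by that of $\mu$, one class at a time. In each step, condition on the other classes and regard their sampled elements as permanent. The resulting instance satisfies the hypothesis of Lemma 11, and its expected size is $N$. Applying that lemma with $\eta/(2m)$, the $m$ steps lose at most $\eta N/2$ in total. □

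*Proof of Lemma 11* It suffices to prove the bound with $6\eta$ in place of $\eta$. Delete elements of probability zero, put $p_v=1$ for permanent elements, and let $D$ now denote the set of all present elements. We consider only sets with at most one random element. Every such nonempty set $S$ has an element $v$ with $p_v=p^S$.

**Step 1: splitting sets into parts.** Let $x(D)$ be an optimal fractional matching, and let $\bar x=\mathbb E_p[x]$. For $u\ne v$ define
$$q(u,v)=\frac1{p_up_v}\sum_{S\ni u,v}\bar x_S,\qquad\text{so that}\qquad\sum_vp_v\,q(u,v)\le k.$$
Let $1=\tau_0>\tau_1>\cdots$ be positive, with each $\tau_{i+1}$ sufficiently small in terms of $k,\eta,\tau_i$. Since $\sum p_up_vq(u,v)\le kN$, there is an $i\le\lceil k/\eta\rceil$ for which the sets containing a pair with $q(u,v)\in[\tau_{i+1},\tau_i)$ have total $\bar x$-value at most $\eta N$. Discard these sets, and write $\tau=\tau_i$ and $\tau'=\tau_{i+1}$.

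Below, $o(1)$ denotes a quantity that tends to zero as $\tau'\to0$ and $K\to\infty$, at a rate depending only on $k,\eta,\tau$, and $o(N)$ means $o(1)N$. The sequence $(\tau_i)$ and then $K$ can thus be chosen in terms of $k$ and $\eta$ alone, so that all these errors total at most $\eta N$.

Let $\mathcal G$ be the graph of pairs with $q(u,v)\ge\tau$. The neighbors of any element have total probability at most $d=k/\tau$. The *parts* of a remaining set $S$ are the components of $\mathcal G[S]$. Elements in different parts satisfy $q(u,v)<\tau'$.

Let $\mathcal C$ be the family of connected sets in $\mathcal G$ that have at most $k$ elements, at most one of them random. Building such a set one neighbor at a time shows that, with $\Delta=k(kd)^k$,
$$\sum_{C\ni v}p^C\le\Delta p_v,\qquad\sum_Cp^C\le\Delta N.\tag{4}$$
Let $z^*_C(D)$ be the sum of $x_S(D)$ over the remaining sets having $C$ as a part. Then $z^*(D)$ is a fractional matching. Put $\zeta_C=\mathbb E_p[z^*_C\mid C\subseteq\mathbb D]$.

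**Step 2: a local substitute for $z^*$.** Call $v\in D$ *crowded* if it lies in more than $\Delta/\eta$ members of $\mathcal C$ contained in $D$. By (4), the expected number of crowded elements is at most $\eta N$. Obtain $z^\circ$ from $z^*$ by setting it to zero on sets with a crowded element. Its conditional means $\zeta^\circ_C$ satisfy $\sum p^C(\zeta_C-\zeta^\circ_C)\le\eta N$.

Consider families $z=(z_C(D))$ that vanish unless $C\subseteq D$ and $C$ has no crowded element. Give them the norm $\|z\|^2=\mathbb E_p\sum_Cz_C^2$. Write $\bar z_C=\mathbb E_p[z_C\mid C\subseteq\mathbb D]$ and $\lambda_v=\sum_{C\ni v}z_C$, and define the convex function
$$\Phi(z)=\mathbb E_p\sum_v(\lambda_v-1)_+^2+\sum_Cp^C(\bar z_C-\zeta_C^\circ)^2.$$
We have $\Phi(z^\circ)=0$ and $\|z^\circ\|^2\le N$. The gradient has coordinates
$$2\sum_{v\in C}(\lambda_v(D)-1)_++2(\bar z_C-\zeta^\circ_C),$$
and by Cauchy–Schwarz it is Lipschitz with constant $\Lambda=2k\Delta/\eta+2$.

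Start from zero and take $t$ gradient steps of size $1/\Lambda$, each followed by clipping the coordinates to $[0,1]$. The standard bound for projected gradient descent [1, Theorem 3.1] gives $\Phi(z)\le\Lambda\|z^\circ\|^2/(2t)$. For $t=\lceil\Lambda\Delta/\eta^2\rceil$, Cauchy–Schwarz and (4) then yield
$$\mathbb E_p\sum_v(\lambda_v-1)_+\le\eta N,\qquad\sum_Cp^C|\bar z_C-\zeta_C|\le2\eta N.\tag{5}$$

Put $R=k(t+2)$. The *ball* of $C\subseteq D$ is the set of elements within distance $R$ of $C$ in $\mathcal G[D]$. An update of $z_C(D)$ uses only sets meeting $C$ and numbers that do not depend on $D$. Hence the ball of $C$ determines $z_C(D)$, and the ball of $\{v\}$ determines $\lambda_v(D)$.

**Step 3: balls are nearly independent.** For $u\ne v$, let $\psi(u,v)$ be the sum, over all $u$–$v$ paths in $\mathcal G$ with at most $2R$ edges, of the product of $2p_y$ over the interior vertices $y$. Then
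$$\sum_vp_v\psi(u,v)\le(2d)^{2R}.\tag{6}$$

*Claim.* Let $C_1,\dots,C_h\in\mathcal C$ be disjoint, with $h\le2k$. Compare their balls in two experiments:

- one sample is drawn from $\mu$, conditioned to contain every $C_i$;
- independent samples $D_i$ are drawn from $p$, conditioned on $C_i\subseteq D_i$, and the ball of $C_i$ is taken in $D_i$.

The two joint distributions have total variation distance at most $o(1)+\sum\psi(u,v)$, where the sum is over pairs lying in different $C_i$.

To prove this, let $F_i$ be a possible ball of $C_i$. Let $Q_i$ be the set inspected by breadth-first search, consisting of $C_i$ and all $\mathcal G$-neighbors of the elements of $F_i$ at depth less than $R$. The ball equals $F_i$ exactly when the sample meets $Q_i$ in $F_i$.

For an integer $L\ge k$, call $(F_1,\dots,F_h)$ *good* if all $|F_i|\le L$ and $F_i\cap Q_{i'}=\emptyset$ for $i\ne i'$.

In the second experiment, counting paths gives $\mathbb E|F_i|\le k(R+1)d^R$. If $F_i$ meets $Q_{i'}$, then some path of at most $2R$ edges joins $C_i$ to $C_{i'}$ and has its interior in $(D_i\cup D_{i'})\setminus(C_i\cup C_{i'})$. So the tuple fails to be good with probability at most
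$$2k^2(R+1)d^R/L+\sum\psi(u,v).$$

For a good tuple, put $O=\bigcup(F_i\setminus C_i)$ and $Z=\bigcup(Q_i\setminus F_i)$. Then $\sum_{v\in Z}p_v\le2kLd$. The probability of the tuple in the second experiment is at most $p^O\prod_{v\in Z}(1-p_v)$. By the Bonferroni inequalities of orders $K'-1$ and $K'$, where $K'=K-2kL$, its probability in the first is at least
$$p^O\Big(\prod_{v\in Z}(1-p_v)-\frac{(2kLd)^{K'}}{K'!}\Big).$$
Building each ball one neighbor at a time bounds the sum of $p^O$ over good tuples by $\big(\sum_{i\le L}(Ld)^i\big)^{2k}$. Choosing first $L$ and then $K$ large proves the claim.

Since $\lambda_v\le\Delta/\eta$, the claim with $h=1$ and (5) imply
$$\mathbb E_\mu\sum_v(\lambda_v-1)_+\le\eta N+o(N).\tag{7}$$
Let $\psi(S)$ be the sum of $\psi(u,v)$ over pairs in different parts of $S$. These pairs have $q(u,v)<\tau'$, so (6) gives
$$\sum_S\bar x_S\psi(S)\le\tau'(2d)^{2R}N=o(N).\tag{8}$$

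**Step 4: recombining the parts.** Put $\theta=\eta/\Delta$, and discard every set that has a part with $\zeta_C<\theta$. By (4) this loses $\bar x$-value at most $\eta N$. We leave the numbers $\zeta_C$ unchanged.

For $C$ with $\zeta_C\ge\theta$, and for the remaining sets $S$, define
$$b_C=\max\{\zeta_C,\bar z_C\},\qquad g_C(D)=\frac{z_C(D)}{p^Cb_C},\qquad x'_S(D)=\bar x_S\prod_{C\text{ part of }S}g_C(D).$$
Note that $x'_S(D)=0$ unless $S\subseteq D$. By the claim,
$$\mathbb E_\mu[x'_S]\ge\bar x_S\Big(\prod_C\frac{\bar z_C}{b_C}-\theta^{-k}\big(o(1)+\psi(S)\big)\Big).$$
Furthermore, by (5),
$$\sum_S\bar x_S\Big(1-\prod_C\frac{\bar z_C}{b_C}\Big)\le\sum_Cp^C\zeta_C\Big(1-\frac{\bar z_C}{b_C}\Big)\le2\eta N.$$
Together with (8) and the two rounds of discarding, this shows that
$$\mathbb E_\mu\sum_Sa(S)x'_S\ge\mathbb E_p[\nu]-4\eta N-o(N).\tag{9}$$

It remains to bound the loads of $x'$. Fix $C$ with $\zeta_C\ge\theta$. For the remaining sets $S$ with part $C$, put $P_C(S)=\bar x_S/(p^C\zeta_C)$. These numbers sum to at most 1. With products taken over the other parts $C'$ of $S$, define
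$$G_S=\prod_{C'}g_{C'},\quad e_S=\prod_{C'}\frac{\bar z_{C'}}{b_{C'}},\quad Y_C=\sum_SP_C(S)G_S,\quad\bar e_C=\sum_SP_C(S)e_S\le1.$$
When $C\subseteq D$, the total $x'$-value of these sets is
$$z_C(\zeta_C/b_C)Y_C\le z_C+|Y_C-\bar e_C|.\tag{10}$$

We show that $Y_C$ is concentrated. Choose $u\in C$ with $p_u=p^C$. If one of these sets contains $v\notin C$, then $q(u,v)<\tau'$. Hence
$$\sum_{S\ni v}P_C(S)\le p_v\tau'/\theta\qquad(v\notin C).\tag{11}$$

Write $\mathbb E'$ for expectation under $\mu$ given $C\subseteq\mathbb D$. The claim gives $|\mathbb E'G_S-e_S|\le\theta^{-k}(o(1)+\psi(S))$. If $S\cap S'=C$, it also gives
$$\mathbb E'[G_SG_{S'}]\le e_Se_{S'}+\theta^{-2k}\Big(o(1)+\psi(S)+\psi(S')+\sum_{y\in S\setminus C,\ v\in S'\setminus C}\psi(y,v)\Big).$$
By (6) and (11), the last sum contributes $o(1)$ after weighting by $P_C(S)P_C(S')$ and summing over such pairs.

If $S\cap S'\ne C$, then $\mathbb E'[G_SG_{S'}]\le\theta^{-2k}/p^{(S\cap S')\setminus C}$. The denominator equals $p_v$ for some $v\in(S\cap S')\setminus C$. By (11), these pairs contribute at most
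$$\theta^{-2k}\sum_{v\notin C}\frac1{p_v}\Big(\sum_{S\ni v}P_C(S)\Big)^2\le\theta^{-2k-1}k\tau'=o(1).$$
Expanding the square, we conclude that
$$\mathbb E'[(Y_C-\bar e_C)^2]\le o(1)+4\theta^{-2k}\sum_SP_C(S)\psi(S).$$

Multiply by $p^C$ and sum over $C$. Since $p^CP_C(S)\le\bar x_S/\theta$, the result is $o(N)$ by (4) and (8). Cauchy–Schwarz and (4) then give $\mathbb E_\mu\sum_{C\subseteq\mathbb D}|Y_C-\bar e_C|=o(N)$. By (7) and (10), the loads of $x'$ exceed 1 by at most $\eta N+o(N)$ in total, in expectation.

Profits are at most 1, so reducing $x'$ to a fractional matching loses no more than this total excess. With (9) we obtain $\mathbb E_\mu[\nu]\ge\mathbb E_p[\nu]-5\eta N-o(N)\ge\mathbb E_p[\nu]-6\eta N$. □

## 5 Conclusion

When the subproblem is a rooted Steiner tree and the expected augmentation cost is computable, the guarantee obtained from independent sampling and the ratio ln 4 can be achieved deterministically, up to an arbitrarily small loss. The proof would equally transfer any better deterministic ratio relative to the hypergraphic relaxation.

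We have not proved the corresponding statement for tours. Lemma 6 does not depend on the subproblem, but we have no analogue of Lemma 5 for the subtour relaxation. It would also be interesting to obtain a running time whose exponent is polynomial in 1/ε.
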